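\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\DeclareMathOperator{\Var}{Var}
\title{\textbf{\Large The sample size needed to establish\\ almost stochastic dominance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Ba\'illo, C\'arcamo and Mora-Corral proposed bootstrap tests whose rejection establishes $\epsilon$-almost stochastic dominance. We determine how many observations any valid test needs for this task. The setting is first-order dominance on a known bounded interval, with two independent samples of size $n$, a fixed level $\alpha\le1/10$, power $1-\alpha$ and $\epsilon\le1/4$. For every pair of distributions in the alternative, we give a formula for the smallest sufficient sample size, exact up to factors that depend only on $\alpha$. No single test attains this size at all pairs. The smallest possible worst-case loss is a factor of exact order $\sqrt{\log n}/\log\log n$, and we construct a test of finite-sample level $\alpha$ that achieves it. Judged by its power, the percentile bootstrap test loses a factor of exact order $\sqrt{\log n}$. Its worst-case loss can therefore be reduced by a factor of order $\log\log n$, and by no more.
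\end{abstract}

\section{Introduction and motivation}

This section describes the question, the answers and the earlier work on which they build.

\subsubsection*{Establishing almost stochastic dominance}

Data can refute stochastic dominance, but in general they cannot confirm it. Almost stochastic dominance (ASD), due to Leshno and Levy \cite{LL}, tolerates a violation of the ordering on a fraction $\epsilon$ of the area between the two distribution functions. The actual fraction $\epsilon_0$ is the \emph{minimum violation ratio} (MVR). Ba\'illo, C\'arcamo and Mora-Corral \cite{BCM} observe that ASD can be confirmed, by testing
\begin{equation}\label{test}
H_0:\epsilon_0\ge\epsilon\qquad\text{against}\qquad H_1:\epsilon_0<\epsilon .
\end{equation}
They obtain the limit law of the empirical MVR when $\epsilon_0>0$, and bootstrap tests that are consistent at fixed pairs. Song and Sun \cite{SS} develop bootstrap intervals for several coefficients of this kind, and \cite{AE} treats a contamination version of the problem.

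\subsubsection*{The topic of this paper}

Consistency does not say whether another test could reach the same conclusion from fewer data. A worst-case bound over all distributions would say little, because the difficulty varies enormously between pairs. We shall see that, among strictly ordered pairs, the required sample size can be of order $\epsilon^{-1/2}$ or of order $\epsilon^{-2}$. Such pairs matter in practice: the empirical MVR is zero in the first wage comparison of \cite{BCM}.

We therefore use a separate benchmark for each pair $P$. Let $N^*(P,\epsilon)$ be the least sample size at which some test, valid on the whole null hypothesis, rejects with high probability at $P$. That test may be designed for $P$. We ask for the value of $N^*$, and for how close to it a test can come without knowing $P$.

\subsubsection*{Contributions}

All results concern first-order dominance on a known bounded interval, independent samples of equal size $n$, a fixed level $\alpha\le1/10$ and $0<\epsilon\le1/4$.

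\begin{enumerate}
\item[(1)] Theorem \ref{thm:local} gives $N^*(P,\epsilon)$ up to factors that depend only on $\alpha$. It needs no condition on densities, atoms or the contact set $\{F_1=F_2\}$. Two corollaries give the cost of a contact set and the rates for several types of strictly ordered pairs.
\item[(2)] Theorem \ref{thm:adapt} shows that one valid test succeeds at all pairs with $N^*\le c\,n\log\log n/\sqrt{\log n}$, for large $n$. If $c$ is replaced by a large constant and $\epsilon$ is fixed, every valid test has power at most $\alpha+o(1)$ at one of these pairs.
\item[(3)] Theorem \ref{thm:boot} shows that the corresponding threshold for the power of the percentile bootstrap test of \cite{BCM} is $n/\sqrt{\log n}$.
\end{enumerate}

To our knowledge, no bounds of this precision were available for \eqref{test}. The closest results concern other problems. The benchmark is modelled on instance-optimal identity testing \cite{VV,BW}. Here the hypothesis to be excluded is the complement of a convex cone, and the whole profile of $F_1-F_2$ enters the answer. Three-point priors, and fractional norms in heteroscedastic testing, are familiar from Gaussian models \cite{IS,CMS}. Tests over dyadic partitions were used for transport distances in \cite{DB}. Theorem \ref{thm:adapt} uses the approximation and moment-matching method for nonsmooth functionals \cite{LNS,CL,JHW}. The gap that it quantifies is akin to the gap between ordinary and tolerant testing \cite{CJKL,KMWB}. For limit laws and worst-case rates for transport distances, see \cite{dB,KW}.

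\subsubsection*{Organization of this paper}

Section \ref{sec:setting} fixes the notation. Section \ref{sec:local} gives the formula for $N^*$ and its consequences. Section \ref{sec:adapt} deals with tests that do not depend on the pair. All proofs are in the Appendix.

\section{Valid tests and the benchmark}\label{sec:setting}

Let $P=(F_1,F_2)$ be a pair of distribution functions on $[0,1]$. We observe $n$ independent copies of $(X_1,X_2)$, where $X_1\sim F_1$ and $X_2\sim F_2$ are independent. Some restriction on the tails is unavoidable, since a small and distant mass can make $H_0$ true, as in \cite{BS}. We write $|A|$ for Lebesgue measure and $\|\cdot\|$ for the norm of $\mathrm L^1[0,1]$.

Put $\theta=F_1-F_2$, so that $\epsilon_0=\int\theta^-/\|\theta\|$. Define
\[
\varphi(x)=\epsilon x^+-(1-\epsilon)x^-=\tfrac12x-(\tfrac12-\epsilon)|x|,\qquad
\gamma=\gamma(P)=\int\varphi(\theta)=(\epsilon-\epsilon_0)\|\theta\|.
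\]
The function $\varphi$ is increasing, concave and positively homogeneous. As in \cite[Section 4.4]{BCM}, we write the null hypothesis as $\gamma\le0$. This includes the case $F_1=F_2$.

Fix $\alpha\in(0,1/10]$. A test, possibly randomized, is \emph{valid} if it rejects with probability at most $\alpha$ at every null pair. When $\gamma(P)>0$, let
\[
N^*(P,\epsilon)=\min\{n\ge1:\text{some valid test has power at least $1-\alpha$ at }P\}.
\]
Throughout, $0<\epsilon\le1/4$. Unless otherwise stated, $c$, $C$ and $n_0$ are positive constants that depend only on $\alpha$. Their values may change between occurrences.

\section{The sample size at a given pair}\label{sec:local}

Fix $P$ with $\gamma>0$. The linear part of the problem is described by
\[
w=\epsilon\,1_{\{\theta>0\}}+(1-\epsilon)1_{\{\theta\le0\}},\qquad W(x)=\int_0^xw,\qquad
\sigma^2=\Var W(X_1)+\Var W(X_2).
\]
The nonlinear part comes from possible changes in the sign of $\theta$. For $H\in\{F_1,1-F_1,F_2,1-F_2\}$ and $j\ge1$, define the \emph{block}
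\[
B=\{t\in[0,1]:2^{-j-1}<H(t)\le2^{-j}\},\qquad v_B=2^{-j}.
\]
Sums over $B$ run over all indices $(H,j)$. Set
\[
f_B(x)=\int_B\big(x\sqrt{v_B}-|\theta|\big)^+,\qquad g_B(x)=\min\{1,f_B(x)/\gamma\}.
\]
Informally, a perturbation with $\chi^2$-divergence of order $x^2$ can move $\theta$ by $x\sqrt{v_B}$ on $B$, and $g_B(x)$ is the share of the margin $\gamma$ that this puts at risk. These shares are combined in the index
\begin{equation}\label{Dn}
D_n=\sum_Bb_B^2,\qquad
b_B^2=\sup_{0<x\le\sqrt{v_B}}\min\Big\{g_B(x),\Big(\frac{g_B(x)}{e^{nx^2}-1}\Big)^2\Big\},\quad b_B\ge0 .
\end{equation}

\begin{proposition}\label{prop}
Let $a_B=|B|\sqrt{v_B}$ and $a_B^0=|B\cap\{\theta=0\}|\sqrt{v_B}$. Then:
\begin{enumerate}
\item[(a)] $g_B(x)\le b_B^2+b_B(e^{nx^2}-1)$ for $0\le x\le\sqrt{v_B}$.
\item[(b)] $b_B^2\le(a_B/(\gamma\sqrt n))^{4/3}$. If $nv_B\ge1$, also $b_B^2\ge\min\{1,a_B^0/(2\gamma\sqrt n)\}^{4/3}$.
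\item[(c)] $b_B^2\le(2/\gamma)\sqrt{v_B/n}\int_B\exp(-n\theta^2/(2v_B))$.
\end{enumerate}
\end{proposition}

Let $N(P,\epsilon)$ be the least integer $n\ge1$ that satisfies
\[
\text{(C1)}\ \ n\ge\frac{\sigma^2}{\gamma^2}+\frac{\|w\|}{\gamma},\qquad
\text{(C2)}\ \ \big|\{|\theta|\le1/n\}\big|\le n\gamma,\qquad
\text{(C3)}\ \ D_n\le\frac12 .
\]
Each condition persists as $n$ grows, and $N$ is finite by Proposition \ref{prop}(b).

\begin{theorem}\label{thm:local}
For every $\epsilon\in(0,1/4]$ and every pair $P$ on $[0,1]$ with $\gamma(P)>0$,
\[
c\,N(P,\epsilon)\le N^*(P,\epsilon)\le C\,N(P,\epsilon).
\]
\end{theorem}

The first consequence concerns a fixed pair and a tolerance close to its MVR.

\begin{corollary}\label{cor:contact}
Let $F_1\ne F_2$ and $0\le\epsilon_0<1/4$. Let $\sigma_0$ be the value of $\sigma$ at $\epsilon=\epsilon_0$, and put
\[
\Theta=\sigma_0^2+\Big(\sum_B(a_B^0)^{4/3}\Big)^{3/2}.
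\]
As $\epsilon\downarrow\epsilon_0$, the lower and upper limits of $(\epsilon-\epsilon_0)^2\|\theta\|^2N^*(P,\epsilon)$ lie in $[c\Theta,C\Theta]$.
\end{corollary}

In the limit law of \cite[Theorem 1]{BCM}, the contact set contributes a term whose mean is of order $\sum_Ba_B^0$. The unavoidable cost is given by the smaller $\ell^{4/3}$ norm of the same sequence.

The second consequence concerns strict dominance. In it, $\asymp$ denotes two-sided bounds whose constants may also depend on the pair.

\begin{corollary}\label{cor:strict}
Let $F_1\ge F_2$ and $F_1\ne F_2$. Suppose that both laws are supported on $[t_1,t_2]\subset[0,1]$, with densities bounded and bounded away from zero there. Put $d(t)=\min\{t-t_1,t_2-t\}$ on this interval. As $\epsilon\downarrow0$:
\begin{enumerate}
\item[(a)] If $\theta\asymp d$ and $[t_1,t_2]=[0,1]$, then $N^*\asymp\epsilon^{-1/2}$.
\item[(b)] If $\theta\asymp d$ and $[t_1,t_2]\ne[0,1]$, then $N^*\asymp\epsilon^{-1}$.
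\item[(c)] If $\theta(t)\asymp d(t)|t-t_0|^\kappa$, with $t_1<t_0<t_2$ and $\kappa\ge1$, then $N^*\asymp\epsilon^{-2\kappa/(\kappa+1)}$.
\item[(d)] If $\theta=0$ on a subset of $[t_1,t_2]$ of positive measure, then $N^*\asymp\epsilon^{-2}$.
\end{enumerate}
\end{corollary}

Thus the smallest ratio that $n$ observations can establish has order $n^{-2}$, $n^{-1}$, $n^{-(\kappa+1)/(2\kappa)}$ and $n^{-1/2}$, respectively, although $\epsilon_0=0$ in all four cases.

\section{Testing without knowledge of the pair}\label{sec:adapt}

Let $\mathcal A_\epsilon(x)$ be the set of pairs with $\gamma(P)>0$ and $N^*(P,\epsilon)\le x$. An ideal test would succeed on all of $\mathcal A_\epsilon(n)$. We write
\[
k=\log n,\qquad \ell=\log\log n,\qquad r_n=\sqrt k/\ell .
\]

\subsection{The unavoidable loss}

\begin{theorem}\label{thm:adapt}
\begin{enumerate}
\item[(a)] For $n\ge n_0$ and $\epsilon\in(0,1/4]$ there is a valid test, depending only on $n$, $\epsilon$ and $\alpha$, with power at least $1-\alpha$ at every pair in $\mathcal A_\epsilon(cn/r_n)$.
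\item[(b)] For each fixed $\epsilon\in(0,1/4]$ and every sequence of valid tests $\psi_n$,
\[
\limsup_{n\to\infty}\ \inf_{P\in\mathcal A_\epsilon(Cn/r_n)}\E_P\psi_n\le\alpha .
\]
\end{enumerate}
\end{theorem}

We now describe the test in (a). Its purpose is to show that (b) is sharp, and its constants are not tuned for practical use.

We need the empirical Bernstein bound \cite[Theorem 4]{MP}. Let $Z_1,\dots,Z_m$, $m\ge2$, be i.i.d.\ in $[-R,R]$, with sample mean $\bar Z$ and unbiased sample variance $S^2$. Put
\[
L=\bar Z-\sqrt{2S^2\log(10/\alpha)/m}-\frac{14R\log(10/\alpha)}{3(m-1)} .
\]
Then
\begin{equation}\label{EB}
\PP(L>\E Z_1)\le\alpha/5,\qquad \E|L-\E Z_1|\le C\big(\sqrt{\Var Z_1/m}+R/m\big).
\end{equation}
The first inequality is the cited theorem. The second follows from $\E S^2=\Var Z_1$.

Let $Y_t=1_{\{X_1\le t\}}-1_{\{X_2\le t\}}$ and $v=\max_{i=1,2}\min\{F_i,1-F_i\}$. Let $\zeta$ have density proportional to $(\sin(x/6)/x)^6$. It is symmetric, $\E|\zeta|^3<\infty$, and its characteristic function $\chi$ vanishes outside $[-1,1]$. Split the data into three parts of size $m=\lfloor n/3\rfloor$.

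\medskip\noindent\textbf{Step 1.} From the first part compute the empirical versions $\tilde\theta,\tilde v,\tilde w$ of $\theta,v,w$. With a constant $C_0$ fixed in the proof, set
\[
\hat v=C_0(\tilde v+\ell/n),\qquad \hat A=\{t\in[0,1]:|\tilde\theta(t)|\le\sqrt{\ell\hat v(t)/n}\}.
\]

\noindent\textbf{Step 2.} From the second part compute $L$ for the variable $Z=\int_{\hat A^c}\tilde w(t)Y_t\,dt$, with $R=\int_{\hat A^c}\tilde w$.

\medskip\noindent\textbf{Step 3.} From the third part take a Poisson number of observations, with mean $m'=m/2$. If there are not enough, do not reject. Let $Y_{t,h}$ be the value of $Y_t$ at the $h$th of these observations, and put
\[
\Omega_t=\sqrt{\frac{m'\ell}{4\hat v(t)}},\qquad
\Pi_t(x)=\prod_h\Big(1+\frac{\mathrm ixY_{t,h}}{m'}\Big),\qquad
U_t=\frac2\pi\int_0^\infty\frac{1-\chi(x/\Omega_t)\operatorname{Re}\Pi_t(x)}{x^2}\,dx,
\]
\[
T=\int_{\hat A}\Big(\frac1{2m'}\sum_hY_{t,h}-\big(\tfrac12-\epsilon\big)U_t\Big)dt,\qquad
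V=\frac1n\iint_{\hat A\times\hat A}\min\{\hat v(s),\hat v(t)\}\,ds\,dt .
\]
Reject $H_0$ if $L+T>k^{1/6}\sqrt V$.

\subsection{The percentile bootstrap}

The test of \cite[Section 5, Case 1]{BCM} resamples each sample with replacement. It rejects $H_0$ in \eqref{test} when at least a fraction $1-\alpha$ of the resampled MVRs are at most $\epsilon$. The next result holds for any number of resamples. It concerns power only, and we do not claim that this test is valid in the sense of Section \ref{sec:setting}.

\begin{theorem}\label{thm:boot}
\begin{enumerate}
\item[(a)] For $n\ge n_0$ and $\epsilon\in(0,1/4]$, the percentile bootstrap test has power at least $1-\alpha$ at every pair in $\mathcal A_\epsilon(cn/\sqrt{\log n})$.
\item[(b)] For each fixed $\epsilon\in(0,1/4]$ and large $n$, there are pairs $P_n\in\mathcal A_\epsilon(Cn/\sqrt{\log n})$, with $F_1>F_2$ on $[0,1)$, at which its power tends to zero.
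\end{enumerate}
\end{theorem}

The pairs in (b) have a contact set of measure zero, which is the case for which the test was proposed. By Theorem \ref{thm:adapt}, a valid test can extend the range in (a) by a factor of order $\log\log n$, and no valid test can extend it further.

\appendix
\section{Appendix: proofs}

For another pair $Q$, let $\theta_Q$ be the difference of its distribution functions, and let $\Delta=\theta_Q-\theta$. Let $s=1$ where $\theta>0$ and $s=-1$ elsewhere. Checking the two cases gives
\begin{equation}\label{decomp}
\gamma(Q)=\int w\theta_Q-(1-2\epsilon)\int(-s\Delta-|\theta|)^+,\qquad
\int w\theta_Q=\E_Q[W(X_2)-W(X_1)].
\end{equation}
In particular $\int w\theta=\gamma$. We shall often use that
\begin{equation}\label{convex}
f_B(yx)\ge yf_B(x)\quad(y\ge1),\qquad e^{yz}-1\le y(e^z-1)\quad(0\le y\le1,\ z\ge0).
\end{equation}

\subsection{Proof of Proposition \ref{prop}}

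Write $g=g_B(x)$ and $E=e^{nx^2}-1$. By \eqref{Dn}, either $g\le b_B^2$ or $g\le b_BE$. This proves (a).

For (b), note that $\min\{g,g^2/E^2\}\le g^{4/3}E^{-2/3}$, while $g\le a_Bx/\gamma$ and $E\ge nx^2$. For the lower bound let $y=\min\{1,a^0_B/(2\gamma\sqrt n)\}$ and $x=y^{1/3}/(2\sqrt n)$. Then $g\ge y^{4/3}$ and $E\le y^{2/3}$.

For (c), since $g\le1$, we have $\min\{g,g^2/E^2\}\le g/\max\{1,E\}\le2ge^{-nx^2}$. Where $x\sqrt{v_B}>|\theta|$, we have $x\sqrt{v_B}\,e^{-nx^2}\le\sqrt{v_B/n}\,e^{-n\theta^2/(2v_B)}$. Integrate over $B$. \qed

\subsection{The lower bound in Theorem \ref{thm:local}}

We show that, if one of (C1)--(C3) fails at $n$, no valid test with $m\le cn$ observations has power $1-\alpha$ at $P$. Taking $n=N-1$ and using $N^*\ge1$ then gives the bound.

It suffices to find a prior with mass at least $2/5$ on null pairs, under which the law of the data is within total variation $1/5$ of their law under $P$. Indeed, the power at $P$ is then at most $2\alpha/5+3/5+1/5<1-\alpha$.

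\medskip\noindent\emph{Case 1: (C2) fails, or $\|w\|>n\gamma/2$.} Here $n$ may be any positive real number. Let $\eta/(1-\eta)=3/n$. With probability $\eta$ replace $X_1$ by $1$, and independently with probability $\eta$ replace $X_2$ by $0$. The new pair has $\theta_Q=(1-\eta)(\theta-3/n)$ a.e. Now $\varphi(\theta)-\varphi(\theta-3/n)$ is at least $3w/n$ everywhere, and at least $1/n$ where $|\theta|\le1/n$. Hence $\gamma(Q)\le0$. The total variation is at most $2m\eta\le6m/n$.

\medskip\noindent\emph{Case 2: (C1) fails and $\|w\|\le n\gamma/2$.} Then $\sigma^2/\gamma^2>n/2$ and $\gamma\|w\|\le\sigma^2$. Give $X_i$ the density
\[
1-(-1)^i\gamma\sigma^{-2}\big(W-\E W(X_i)\big)\ge0
\]
with respect to $F_i$. Then $\int w\theta_Q=0$, so $Q$ is null by \eqref{decomp}. The $\chi^2$-divergence of the data is at most $e^{m\gamma^2/\sigma^2}-1\le e^{2m/n}-1$.

\medskip\noindent\emph{Case 3: (C3) fails.} Every term of $D_n$ is at most one. We can therefore choose finitely many blocks and points $x_B\in(0,\sqrt{v_B}]$ such that, with $g_B=g_B(x_B)$, $E_B=e^{nx_B^2}-1$ and $\pi_B=\min\{1,g_B/E_B^2\}$,
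\begin{equation}\label{pi}
\tfrac12<\sum\pi_Bg_B\le\tfrac32,\qquad\text{and hence}\qquad\sum\pi_B^2E_B^2\le\tfrac32 .
\end{equation}

Let $K=2^{11}$. We discard two groups of blocks. Those with $v_B<K^3/n$ contribute at most $4K^3(n\gamma)^{-1}|\{|\theta|\le K^3/n\}|$ to $\sum\pi_Bg_B$. If this bound exceeds $1/8$, then (C2) fails at $n/(32K^3)$ and Case 1 applies. Assume that it does not. Next, the blocks with $v_B\ge K^3/n$ and $4Kx_B>\sqrt{v_B}$ have $\pi_B\le2/(nx_B^2)\le32K^2/(nv_B)$. Summing four geometric series, they also contribute at most $1/8$.

Divide the remaining blocks into twelve classes according to $H$ and to $j$ modulo $3$. Keep a class with $\sum\pi_Bg_B>1/48$. For its block $B$ of index $j$ put
\[
h_B=2^{j/2}\big(4\cdot1_{(2^{-j-2},2^{-j-1}]}-1_{(2^{-j},2^{1-j}]}\big).
\]
These functions have disjoint supports, $\int h_B=0$ and $\int h_B^2=5$. The primitive $\int_0^uh_B$ equals $\sqrt{v_B}$ on $[2^{-j-1},2^{-j}]$ and vanishes outside $(2^{-j-2},2^{1-j})$.

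Let $\xi_B\in\{-1,0,1\}$ be independent and symmetric, with $\PP(\xi_B\ne0)=\pi_B'=\min\{1,K\pi_B\}$. Since $4Kx_B\le\sqrt{v_B}$, the function $1+K\sum\xi_Bx_Bh_B$ is a density on $[0,1]$. Draw $U$ from it. Replace $X_i$ by $F_i^{-1}(U)$ if $H=F_i$, and by $F_i^{-1}(1-U)$ if $H=1-F_i$. Call the resulting pair $Q_\xi$.

The function $\Delta$ is linear in $\xi$, and $|\Delta|=K|\xi_B|x_B\sqrt{v_B}$ on $B$. By \eqref{decomp}, \eqref{convex} and $\epsilon\le1/4$,
\[
\gamma(Q_\xi)+\gamma(Q_{-\xi})=2\gamma-(1-2\epsilon)\int(|\Delta|-|\theta|)^+\le2\gamma-\tfrac12K\gamma S,\qquad S=\sum|\xi_B|g_B .
\]
So at least one of $Q_{\pm\xi}$ is null when $S\ge4/K$. If the blocks with $\pi_B'=1$ have $\sum g_B\ge1/96$, this event is certain. Otherwise $\E S\ge K/96$ and $\Var S\le\E S$, so it has probability at least $4/5$ by Chebyshev's inequality. By symmetry, the prior has mass at least $2/5$ on null pairs.

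Let $\xi'$ be an independent copy of $\xi$. The $\chi^2$-divergence between the mixture law of $m$ copies of $U$ and the uniform law satisfies
\[
1+\chi^2=\E\Big(1+5K^2\sum\xi_B\xi_B'x_B^2\Big)^m\le\prod\Big(1+\pi_B'^2\big(\cosh(5K^2mx_B^2)-1\big)\Big).
\]
Put $y=5K^2m/n\le1$. By $\cosh z-1\le(e^z-1)^2/2$, \eqref{convex} and \eqref{pi}, the product is at most $\exp(K^2y^2)$. This is as close to one as we wish when $m/n$ is small. Passing from $U$ to $X_i$ cannot increase total variation. \qed

\subsection{The upper bound in Theorem \ref{thm:local}}

The main step is a test of uniformity. Let $M=2^J$. For a law $G$ on $[0,1]$ and $1\le j\le J$ put
\[
y_j=2^{j/2}\max\big\{|G[0,u)-u|:u\in M^{-1}\mathbb Z\cap[0,2^{1-j}]\big\},\qquad
\bar y_j=\min\{y_j,2^{-j/2}/4\}.
\]

\begin{lemma}\label{lem:unif}
Let $\lambda_j\ge2^{j+1-J}$ and $\sum_{j=1}^J\lambda_j^2\le16$. There is a rule, based on $CM$ observations from $G$, that raises an alarm with probability at most $\alpha/5$ if $G$ is uniform, and with probability at least $1-\alpha/5$ if
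\begin{equation}\label{alarm}
\sum_{j=1}^J\lambda_j\big(e^{M\bar y_j^2}-1\big)\ge\tfrac18 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Reduction to disjoint cells.} Define the shells $S_i=[2^{-i},2^{1-i})$, $1\le i\le J$, and $S_{J+1}=[0,2^{-J})$. Let $\mathcal I_0$ be the set of shells. For $l\ge1$, let $\mathcal I_l$ consist of the dyadic subintervals of $S_i$ of length $2^{-i-l}$, for all $i\le J-l$. Put
\[
\delta_I=\big|G(I)-|I|\big|,\qquad d_I^2=\min\{\delta_I,|I|\}^2/|I|,\qquad
\Lambda_i=\sum_{j\le\min\{i,J\}}2^{-3(i-j)/4}\lambda_j .
\]
Young's inequality gives $\|\Lambda\|_2\le C$. Write $i(I)$ for the index of the shell containing $I$. We claim that \eqref{alarm} implies, for an absolute integer $C_1\ge1$,
\begin{equation}\label{cells}
\sum_{l\ge0}2^{-3l/4}\sum_{I\in\mathcal I_l}\Lambda_{i(I)}(e^{z_I}-1)\ge\tfrac18,\qquad z_I=C_1Md_I^2 .
\end{equation}
If some shell has $\delta_{S_i}\ge|S_i|$, this holds because $\Lambda_iM|S_i|\ge1$. Suppose that no shell does.

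Fix $j$ with $\delta=2^{-j/2}\bar y_j>0$, and a grid point $u\le2^{1-j}$ with $|G[0,u)-u|\ge\delta$. Let $h$ be the power of two in $(\delta/4,\delta/2]$. Round $u$ to a multiple of $h$, upwards if $G[0,u)>u$ and downwards otherwise. It remains a grid point in $[0,2^{1-j}]$, and now $|G[0,u)-u|\ge\delta/2$.

The interval $[0,u)$ is a disjoint union of whole shells and of at most one cell from each $\mathcal I_l$, $l\ge1$. The latter cells have length at least $h$, and all pieces have $i(I)\ge j$. Thus some piece $I\in\mathcal I_l$, with $i=i(I)$, has $\delta_I\ge c\,2^{-(i-j+l)/8}\delta$. The same lower bound holds for $|I|$, since $|I|>\delta_I$ for a shell and $|I|>\delta/4$ otherwise. As $|I|\le2^{1-i-l}$, we obtain $\bar y_j^2\le C_12^{-3(i-j+l)/4}d_I^2$. By \eqref{convex},
\[
e^{M\bar y_j^2}-1\le2^{-3(i-j+l)/4}(e^{z_I}-1).
\]
Multiplying by $\lambda_j$ and summing proves \eqref{cells}.

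For $I\in\mathcal I_l$ let $\omega_I=2^{-l/2}\Lambda_{i(I)}/\|\Lambda\|_2$, so that $\sum_{\mathcal I_l}\omega_I^2\le1$. Note that
\[
e^z-1\le2\min\{z,1\}+\sum_{r\ge1}e^{r+1}1_{\{z>r\}} .
\]
Hence \eqref{cells} implies, for some $l$, that
\begin{equation}\label{dich}
\sum_{\mathcal I_l}\omega_I\min\{z_I,1\}\ge c\,2^{l/8},\quad\text{or}\quad
\sum_{\mathcal I_l}\omega_I1_{\{z_I>r\}}\ge c\,2^{l/8}e^{-2r}\ \text{ for some integer }r\ge1 .
\end{equation}

\emph{Indicators for one cell.} Take a sample whose size is Poisson with mean $50C_1M$. The counts $Z_I$, $I\in\mathcal I_l$, are independent Poisson variables. Let $\nu'$ be the mean of $Z_I$ under $G$. Its mean $\nu=50C_1M|I|$ under uniformity is a positive integer, and $(\nu'-\nu)^2\ge50\nu z_I$. We define indicators $\psi_{I,r}$, and write $p_{I,r}$ and $q_{I,r}$ for their means under uniformity and under $G$.

Let $\psi_{I,0}=1_{\{Z_I\ge\nu\}}$. The derivative of its mean in $\nu'$ is $e^{-\nu'}\nu'^{\,\nu-1}/(\nu-1)!$. This is nonnegative, and by Stirling's formula it is at least $c/\sqrt\nu$ for $|\nu'-\nu|\le\sqrt\nu/2$. Thus $(q_{I,0}-p_{I,0})^2\ge c\min\{z_I,1\}$.

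Let $r\ge1$. If $50r\ge\nu$, then $z_I\le r$, and we put $\psi_{I,r}=0$. Otherwise let $\psi_{I,r}$ indicate the event $|Z_I-\nu|\ge\frac12\sqrt{50r\nu}$. Bernstein's inequality gives $p_{I,r}\le2e^{-5r}\le e^{-4r}$. If $z_I>r$, Chebyshev's inequality gives $1-q_{I,r}\le4\nu'/(\nu'-\nu)^2\le8/50$, so $q_{I,r}-p_{I,r}\ge1/2$.

\emph{Aggregation.} Compute $\psi'_{I,r}$ from a second, independent Poisson sample, and set
\[
T_{l,r}=\sum_{I\in\mathcal I_l}\omega_{I,r}(\psi_{I,r}-p_{I,r})(\psi'_{I,r}-p_{I,r}),\qquad
\omega_{I,r}=\min\{1,2^{-l/8}e^{2r}\omega_I\}.
\]
Its mean $\mu_{l,r}=\sum\omega_{I,r}(q_{I,r}-p_{I,r})^2$ vanishes under uniformity. Under \eqref{dich}, some $\mu_{l,r}$ is at least an absolute constant $c_1>0$. Indeed, the truncation of the weights is inactive for $r=0$. For $r\ge1$, one truncated cell with $z_I>r$ already contributes $1/4$.

Each product in $T_{l,r}$ has second moment at most $(q+p)^2\le2(q-p)^2+8p^2$, with the indices omitted. Since $p_{I,r}\le e^{-4r}$ for all $r\ge0$,
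\[
\Var T_{l,r}\le2\mu_{l,r}+8\cdot2^{-l/4}e^{-4r}.
\]
Average $T_{l,r}$ over $C_2$ independent repetitions, and raise the alarm if some average exceeds $c_1/2$. Chebyshev's inequality, summed over $(l,r)$ in the uniform case, bounds both error probabilities by $C/C_2\le\alpha/10$. Finally, the total Poisson sample size exceeds $CM$ with probability at most $\alpha/10$.
\end{proof}

Now assume (C1)--(C3) at $n$, and take $M=2^J\in[16n,32n)$. Transform each observation of $X_i$ into
\[
U=F_i(X_i-)+U'\big(F_i(X_i)-F_i(X_i-)\big),
\]
with $U'$ independent and uniform. Attach $U$ to $H=F_i$ and $1-U$ to $H=1-F_i$. Under $P$ these variables are uniform. Under a pair $Q$, let $G$ be the law of the variable attached to $H$, and let $H_Q$ be the counterpart of $H$. Then
\begin{equation}\label{pit}
G[0,H(t))\le H_Q(t)\le G[0,H(t)].
\end{equation}
For $B$ of index $(H,j)$, $j\le J$, write $y_B$ for the number $y_j$ of this $G$.

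For each of the four functions $H$, apply Lemma \ref{lem:unif} with $\lambda_j=b_B+2^{j+1-J}$. This is allowed by (C3). Also compute the bound $L$ of \eqref{EB} for $W(X_2)-W(X_1)$, with $R=\|w\|$, from $Cn$ observations. Reject $H_0$ if $L>\gamma/2$ and there is no alarm. By (C1), \eqref{EB} and Markov's inequality, $\PP(L\le\gamma/2)\le\alpha/5$ under $P$. So the power is at least $1-\alpha$.

To check validity, let $Q$ be null. If $\int w\theta_Q\le\gamma/2$, then \eqref{EB} bounds the rejection probability by $\alpha/5$. Otherwise \eqref{decomp} gives $\int(|\Delta|-|\theta|)^+\ge\gamma/2$, and it suffices to show that \eqref{alarm} holds for some $H$. This is immediate if some $y_B>\sqrt{v_B}/4$, because $\lambda_j\ge2^{j+1-J}$. Assume the contrary.

Given $t$ and $i$, choose $H\in\{F_i,1-F_i\}$ with $H(t)\le1/2$. Enclose $H(t)$ between consecutive grid points and use \eqref{pit}. If $t$ lies in a block $B$ of this $H$ with $j\le J$, then $|H_Q(t)-H(t)|\le y_B\sqrt{v_B}+1/M$. Otherwise $|H_Q(t)-H(t)|\le2/M$. So $|\Delta(t)|$ is at most $4/M$ plus at most two terms $y_B\sqrt{v_B}$ with $B\ni t$. Assigning a third of $|\theta|$ to each term and using (C2),
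\[
\frac\gamma2\le\frac13\sum_{j\le J}f_B(3y_B)+\frac4M\big|\{|\theta|\le12/M\}\big|\le\frac13\sum_{j\le J}f_B(3y_B)+\frac\gamma4 ,
\]
where the sums include all four $H$. By \eqref{convex}, $\sum f_B(4y_B)\ge\gamma$, and so $\sum g_B(4y_B)\ge1$. Proposition \ref{prop}(a) and (C3) give $\sum b_B(e^{My_B^2}-1)\ge1/2$. One of the four functions $H$ therefore satisfies \eqref{alarm}. \qed

\subsection{Proofs of the corollaries}

\emph{Corollary \ref{cor:contact}.} Fix $z>0$ and let $n=\lceil z/\gamma^2\rceil$, with $\gamma\to0$. Condition (C2) eventually holds. Condition (C1) eventually holds if $z>\sigma_0^2$ and eventually fails if $z<\sigma_0^2$.

Fix $B$ and $y>0$. For $x\le y/\sqrt n$ we have $f_B(x)\le x(a_B^0+o(1))$. For larger $x$, the minimum in \eqref{Dn} is at most $(e^{y^2}-1)^{-2}$. As $y$ is arbitrary, the proof of Proposition \ref{prop}(b) gives $\limsup b_B^2\le(a_B^0/\sqrt z)^{4/3}$. That proposition also supplies a summable majorant and a lower bound. Hence
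\[
\sum_B\min\{1,a_B^0/(2\sqrt z)\}^{4/3}\le\liminf D_n\le\limsup D_n\le\sum_B(a_B^0/\sqrt z)^{4/3}.
\]
So (C3) eventually holds if $z>C\|a^0\|_{4/3}^2$ and eventually fails if $z<c\|a^0\|_{4/3}^2$. Apply Theorem \ref{thm:local}. \qed

\medskip\noindent\emph{Corollary \ref{cor:strict}.} Here constants may depend on $P$, and $\gamma\asymp\epsilon$. Part (d) follows from Corollary \ref{cor:contact}. In (a)--(c) we have $\sigma\le\epsilon$, and $v_B\asymp d(t)$ for $t\in B$.

In (a) and (b), Proposition \ref{prop}(c) gives $\gamma D_n\le C\int_0^\infty\sqrt{t/n}\,e^{-cnt}dt\le Cn^{-2}$. In (a), moreover, $\|w\|=\epsilon$ and $|\{\theta\le1/n\}|\asymp1/n$. Thus $N\asymp\epsilon^{-1/2}$. In (b), $\|w\|\asymp1$, and (C2) holds for $n\ge1/\gamma$. Thus $N\asymp\epsilon^{-1}$.

In (c), conditions (C1) and (C2) hold for $n\ge C/\epsilon$. Proposition \ref{prop}(c) gives $\gamma D_n\le Cn^{-(\kappa+1)/(2\kappa)}$. Some block contains a one-sided neighbourhood of $t_0$, and it has $f_B(1/(2\sqrt n))\ge cn^{-(\kappa+1)/(2\kappa)}$ for large $n$. If this is at least $\gamma$, then $b_B=1$ and (C3) fails. \qed

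\subsection{Proofs of Theorems \ref{thm:adapt}(a) and \ref{thm:boot}(a)}

The next lemma says that a pair with small $N$ is close to contact only on a small set.

\begin{lemma}\label{lem:small}
Let (C2) and (C3) hold at an integer $N\le n$, where $n\ge3$. Put $\rho=\sqrt{(v+1/N)/N}$ and $A=\{|\theta|\le\rho/8\}$. Then, for $h>0$,
\begin{gather}
\iint_{A\times A}\min\{\rho(s),\rho(t)\}^2\,ds\,dt\le C\gamma^2,\label{var}\\
\int_A\min\{h\rho,(h\rho)^3/\theta^2\}\le C\gamma\,(hk^{1/4}+h^2k^{1/2}).\label{bias}
\end{gather}
\end{lemma}

\begin{proof}
On $A_0=A\cap\{v\le1/N\}$ we have $\rho\le\sqrt2/N$, so $|A_0|\le N\gamma$ by (C2). Assign every other $t\in A$ to a block $B(t)\ni t$ with $v_B/2<v(t)\le v_B$. At most $Ck$ blocks are used. They have $v_B>1/N$, and $\rho(t)\le\sqrt{2v_B/N}$.

For $0<y\le1/8$ put
\[
m_B(y)=\sqrt{v_B/N}\ \big|\{t:B(t)=B,\ |\theta(t)|\le y\rho(t)\}\big| .
\]
At $x=4y/\sqrt N$ we have $f_B(x)\ge2y\,m_B(y)$. Proposition \ref{prop}(a), at $N$, gives $g_B(x)\le b_B^2+32b_By^2$. This is less than one, so $g_B(x)=f_B(x)/\gamma$. Hence $m_B(y)\le\gamma(b_B^2/y+16b_By)$. By (C3) and the Cauchy--Schwarz inequality,
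\begin{equation}\label{mB}
\sum m_B(1/8)^2\le C\gamma^2,\qquad \sum m_B(y)\le C\gamma(1/y+y\sqrt k).
\end{equation}

Blocks $B,B'$ with $v_{B'}\le v_B$ contribute at most $2m_B(1/8)m_{B'}(1/8)\sqrt{v_{B'}/v_B}$ to \eqref{var}. Treat $A_0$ as one more block, with $v_B=1/N$ and $m_B(1/8)\le\gamma$. The last factor decays geometrically in the difference of the indices, so \eqref{var} follows from \eqref{mB}.

The integral of $\rho$ over $A\cap\{|\theta|\le y\rho\}$ is nondecreasing in $y$ and constant for $y\ge1/8$. Applying \eqref{mB} at $\min\{1/8,\max\{y,k^{-1/4}\}\}$ bounds it by $C\gamma(k^{1/4}+y\sqrt k)$ for all $y>0$. Split $A$ into $\{|\theta|\le h\rho\}$ and the sets $\{2^{i-1}h\rho<|\theta|\le2^ih\rho\}$, $i\ge1$. The left side of \eqref{bias} is then at most $C\gamma h\sum_{i\ge0}4^{-i}(k^{1/4}+2^ih\sqrt k)$.
\end{proof}

We also use a standard band. For every $F$, with probability at least $1-C/k$ its empirical distribution function $\hat F$ satisfies
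\begin{equation}\label{band}
|\hat F-F|\le C\big(\sqrt{\ell\min\{F,1-F\}/n}+\ell/n\big)\quad\text{everywhere.}
\end{equation}
To see this, reduce to the uniform law, for which $(\hat F(u)-u)/(1-u)$ is a martingale in $u$. For $p\le1/2$, Doob's inequality and Bernstein's exponential moment bound give
\[
\PP\Big(\sup_{u\le p}|\hat F(u)-u|>C\big(\sqrt{py/n}+y/n\big)\Big)\le2e^{-y}.
\]
Take $y=2\ell$, sum over $p=2^{-j}\ge1/n$, and reflect.

In the rest of this subsection, $o(1)$ terms are uniform in the pair and in $\epsilon$.

\medskip\noindent\emph{Validity of the test in Theorem \ref{thm:adapt}(a).} Let the true pair be arbitrary. Apply \eqref{band} to the first part of the data. It implies that $\tilde v+\ell/n$ and $v+\ell/n$ are within constant factors. We can thus fix $C_0$ so that, with probability $1-o(1)$,
\begin{equation}\label{good}
3v\le\hat v\le C(v+\ell/n),\qquad|\tilde\theta-\theta|\le\sqrt{\ell\hat v/n}\qquad\text{everywhere.}
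\end{equation}
Condition on a first part that satisfies \eqref{good}. Off $\hat A$ we have $\tilde w=w$, so $\E Z=\int_{\hat A^c}\varphi(\theta)$. On $\hat A$ we have $|\theta|\le2\sqrt{\ell\hat v/n}$. For large $n$ it follows that $\E Y_t^2\le2v+\theta^2\le\hat v$ there. As $|Y_t|\in\{0,1\}$,
\begin{equation}\label{YY}
\E|Y_sY_t|\le\min\{\hat v(s),\hat v(t)\},\qquad s,t\in\hat A .
\end{equation}

Step 3 runs out of data with probability $o(1)$, so we may analyse it with an unlimited supply. The Poisson generating functional gives
\[
\E\Pi_t(x)=e^{\mathrm ix\theta(t)},\qquad\E|\Pi_t(x)|^2=\exp(x^2\E Y_t^2/m').
\]
Recall that $|y|=\frac2\pi\int_0^\infty x^{-2}(1-\cos xy)\,dx$. Hence $\E U_t=\E|\theta(t)+\zeta/\Omega_t|$. Fubini's theorem applies because $|\operatorname{Re}\Pi_t(x)-1|\le\cosh(x\nu/m')-1$, where $\nu$ is the Poisson sample size. By the symmetry of $\zeta$,
\begin{equation}\label{Ubias}
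0\le\E U_t-|\theta(t)|=\E\big(|\zeta|/\Omega_t-|\theta(t)|\big)^+\le C\min\{\Omega_t^{-1},\Omega_t^{-3}\theta(t)^{-2}\}.
\end{equation}
In particular, $\E T\le\int_{\hat A}\varphi(\theta)$.

Adding one observation, with value $Y_t$, changes $U_t$ by $Y_t\beta_t/m'$, where
\[
\beta_t=\frac2\pi\int_0^{\Omega_t}\chi(x/\Omega_t)\operatorname{Im}\Pi_t(x)\,\frac{dx}x .
\]
For $t\in\hat A$ and $0\le x\le\Omega_t$,
\[
\big(\E(\operatorname{Im}\Pi_t(x))^2\big)^{1/2}\le x|\theta|+\big(e^{x^2\hat v/m'}-1\big)^{1/2}\le x|\theta|+x\sqrt{\hat v/m'}\,k^{1/8}.
\]
Since $\Omega_t|\theta|\le\ell$, we obtain $\E\beta_t^2\le C\ell^2k^{1/4}$.

The Poincar\'e inequality \cite[Theorem 18.7]{LP} states that a square-integrable functional $T$ of a Poisson process with intensity $\mu$ satisfies $\Var T\le\int\E(D_zT)^2\mu(dz)$. Here $D_zT$ is the change caused by adding the point $z$. With \eqref{YY}, it gives $\Var T\le C\ell^2k^{1/4}V$. Hence
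\begin{equation}\label{Tconc}
\PP\big(|T-\E T|>k^{1/6}\sqrt V\big)\le C\ell^2k^{-1/12}=o(1).
\end{equation}
By \eqref{EB} and \eqref{Tconc}, $L+T-k^{1/6}\sqrt V\le\gamma$ with probability at least $1-\alpha/5-o(1)$. The test is therefore valid for $n\ge n_0$.

\medskip\noindent\emph{Power of the test in Theorem \ref{thm:adapt}(a).} By Theorem \ref{thm:local} we may assume that $N=N(P,\epsilon)\le\eta n\ell/\sqrt k$, where $\eta\le1$ is a small constant. Then $\ell N/n=o(1)$. Under \eqref{good} we get $\hat v\le CN\rho^2$, and so $\hat A\subset A$ for large $n$.

By \eqref{var}, $V\le C\gamma^2N/n$, whence $k^{1/6}\sqrt V=o(1)\gamma$. Since $Z=W(X_2)-W(X_1)-\int_{\hat A}wY_t\,dt$, \eqref{YY} gives $\sqrt{\Var Z}\le\sigma+\sqrt{nV}$. Also $R\le\|w\|$. By (C1) and \eqref{EB}, $\E|L-\E Z|=o(1)\gamma$.

Finally, $\Omega_t^{-1}\le h\rho(t)$ with $h=C\sqrt{N/(n\ell)}\le C\sqrt\eta\,k^{-1/4}$. By \eqref{Ubias} and \eqref{bias},
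\[
\E Z+\E T\ge\gamma-C\sqrt\eta\,\gamma\ge\gamma/2
\]
when $\eta$ is small. Together with \eqref{Tconc}, this gives power $1-o(1)$. \qed

\medskip\noindent\emph{Theorem \ref{thm:boot}(a).} Now assume $N\le\eta n/\sqrt k$. Let $\theta^*$ be the difference of the distribution functions of one bootstrap resample. Put $\Delta^*=\theta^*-\theta$ and $\gamma^*=\int\varphi(\theta^*)$. Probabilities refer to both sampling and resampling. By \eqref{decomp},
\[
\gamma^*\ge\int w\theta^*-\int(|\Delta^*|-|\theta|)^+ .
\]
The first integral has mean $\gamma$ and variance at most $2\sigma^2/n=o(1)\gamma^2$.

Apply \eqref{band} to the samples, and then conditionally to the resamples. With probability $1-o(1)$ we have $|\Delta^*|\le C\sqrt{\ell(v+\ell/n)/n}\le\rho/8$ everywhere. On this event the second integrand vanishes off $A$.

The formula for the fourth moment of a binomial variable, used twice, gives $\E|\Delta^*|^4\le C(v/n+n^{-2})^2\le C(h\rho)^4$, with $h=\sqrt{N/n}$. Since $(y-|\theta|)^+\le\min\{y,y^3/\theta^2\}$ for $y\ge0$, \eqref{bias} yields $\E\int_A(|\Delta^*|-|\theta|)^+\le C\sqrt\eta\,\gamma$. Thus $\PP(\gamma^*\le0)\le C\sqrt\eta+o(1)$.

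If the test does not reject, more than a fraction $\alpha$ of the resamples have $\gamma^*\le0$. By Markov's inequality this has probability at most $(C\sqrt\eta+o(1))/\alpha$, which is at most $\alpha$ for small $\eta$ and large $n$. \qed

\subsection{Proofs of Theorems \ref{thm:adapt}(b) and \ref{thm:boot}(b)}

\emph{A family of pairs.} Fix $\epsilon$ and let $n$ be large. Put $J=\lfloor\frac14\log_2n\rfloor$, $p_j=4^{-j}$ for $1\le j\le J$, and $p_0=1-\sum_{j\ge1}p_j$. The parameters are $\Gamma\in(0,J^2]$ and $\tau\in[-J,J]^J$. Divide $[0,1)$ into consecutive intervals $I_0,\dots,I_J$ with
\[
|I_0|=\frac{a\,\Gamma}{2\epsilon p_0\sqrt n}\le a,\qquad|I_j|=a2^j\quad(j\ge1).
\]
The normalizing constant satisfies $a\ge cn^{-1/4}$.

Each observation receives an independent label $j$, with probability $p_j$. With label $0$, $X_1$ is the left endpoint of $I_0$ and $X_2$ is its right endpoint. With label $j\ge1$, the observation is an endpoint of $I_j$. It is the left one with probability $\frac12(1+\tau_j/\sqrt{np_j})$ for $X_1$, and with probability $\frac12$ for $X_2$. Then $\theta=p_0$ on $I_0$ and $\theta=2^{-j}\tau_j/(2\sqrt n)$ on $I_j$. Hence
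\[
\gamma=\frac{aS}{2\sqrt n},\qquad S=\Gamma+\sum_{j=1}^J\varphi(\tau_j).
\]

On $I_j$, $j\ge1$, both $1-F_1$ and $1-F_2$ are constant and lie in $[p_j/4,p_j]$. So at most $CJ$ blocks are nonempty, and each has $a_B\le Ca$. Also $\sigma^2\le\Var X_1+\Var X_2\le CJa^2$. Condition (C2) holds at every sample size above $1/\gamma$, and $\|w\|\le1$. By Proposition \ref{prop}(b) and Theorem \ref{thm:local},
\begin{equation}\label{family}
N^*\le C\big(nJ^{3/2}/S^2+n^{3/4}\big)\qquad\text{whenever }S\ge1 .
\end{equation}

\medskip\noindent\emph{Theorem \ref{thm:adapt}(b).} Let $D=2\lceil\log_2J\rceil$. There are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$, with the same moments up to order $D$, such that
\[
\int|x|\,d\nu_0-\int|x|\,d\nu_1\ge c/D .
\]
This is \cite[Lemma 1]{CL}, combined with Bernstein's theorem that the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $D$ has error of order $1/D$.

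Let $\mu=\sqrt{D/12}$. Under prior $i\in\{0,1\}$, draw $\tau_1/\mu,\dots,\tau_J/\mu$ independently from $\nu_i$. For both priors take
\[
\Gamma=\tfrac12J\mu\big(\tfrac12-\epsilon\big)\int|x|\,d(\nu_0+\nu_1).
\]
Then $S$ has mean $-S_0$ under prior $0$ and $S_0$ under prior $1$, where $S_0\ge cJ\mu/D$. Its variance is at most $J\mu^2$. With probability $1-O(D^2/J)$, prior $0$ thus gives a null pair, and prior $1$ gives a pair with $S\ge cJ/\sqrt D$. By \eqref{family}, the latter pair has $N^*\le CnD/\sqrt J\le Cn/r_n$.

It remains to show that the two mixture laws are at total variation $o(1)$. Reveal the labels, whose law does not depend on $\tau$. Let $n_j$ be the number of labels $j$ in the first sample. Given the labels, the endpoint choices are independent across $j$ under each mixture. Code them by signs $e_h$. Given $\tau_j$, their density with respect to fair signs is $\prod_{h\le n_j}(1+e_h\tau_j/\sqrt{np_j})$.

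Distinct products of signs are orthonormal, and the moments match up to order $D$. So the squared $\mathrm L^2$ distance between the two mixed densities is at most
\[
4\sum_{r>D}\binom{n_j}r\Big(\frac{\mu^2}{np_j}\Big)^r .
\]
Since $\E\binom{n_j}r\le(np_j)^r/r!$, its expectation is at most $4\sum_{r>D}(e\mu^2/r)^r\le2\cdot4^{-D}$. Summing over $j$, the total variation is at most $J2^{-D}\le1/J$.

A valid test has average rejection probability at most $\alpha+o(1)$ under prior $0$, and hence under prior $1$. Prior $1$ gives mass $1-o(1)$ to $\mathcal A_\epsilon(Cn/r_n)$, which proves the claim. \qed

\medskip\noindent\emph{Theorem \ref{thm:boot}(b).} Take $\tau_j=1/J$, so that $\theta>0$ on $[0,1)$ and $S=\Gamma+\epsilon$. Let $\hat\theta$ be the empirical version of $\theta$, and $\hat\gamma=\int\varphi(\hat\theta)$. On $I_j$, $j\ge1$, we have $\E\hat\theta^2\ge cp_j/n$ and $\E\hat\theta^4\le C(p_j/n)^2$. H\"older's inequality gives $\E|\hat\theta|\ge c\,2^{-j}/\sqrt n$. As $\varphi(x)\le x/2-|x|/4$, there is an absolute constant $c_2\in(0,1)$ with
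\[
\E\hat\gamma\le\frac a{2\sqrt n}(\Gamma+1-c_2J).
\]
Choose $\Gamma=c_2J/2$. By \eqref{family}, the pair has $N^*\le Cn/\sqrt{\log n}$.

Moving one observation from $x$ to $x'$ changes $\hat\gamma$ by at most $|x-x'|/n$. The Efron--Stein inequality, used as in \cite{dB}, gives
\[
\Var\hat\gamma\le(\Var X_1+\Var X_2)/n\le CJa^2/n .
\]
Applied conditionally, it gives the same bound for the expected bootstrap variance of $\gamma^*$. By concavity, the bootstrap mean of $\gamma^*$ is at most $\hat\gamma$. Two applications of Chebyshev's inequality now give $\PP(\gamma^*\ge0)\le C/J$.

Rejection requires $\gamma^*\ge0$ for a fraction $1-\alpha$ of the resamples. By Markov's inequality, the power is at most $C/J$, which tends to zero. \qed

\end{document}
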